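# Extremal Equilibria and Uniqueness in Nonoptimal Stochastic One-Sector Growth Models without Decreasing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-sector stochastic growth models with taxes, externalities and elastic labor, in which the private return need not be monotone in capital. We assume that output increases with capital, that the labor market has a unique solution with monotone responses to marginal utility, and that certain boundary conditions hold. The competitive equilibria, sunspot equilibria included, then form a complete lattice. Its least and greatest elements are Markov in capital and the current shock, and every equilibrium has exactly one $L_1$ price system.

Suppose also that the discounted private return is at most $\theta<1$ times the social return, both adjusted for the response of hours. We prove that there is at most one continuous Markov equilibrium on the half-line of capital stocks, a conclusion that fails for every $\theta>1$. Equilibrium is then unique from every initial state exactly when all Markov equilibria are continuous. As an application, the Benhabib–Farmer economy with capital elasticity below one, bounded Markov shocks and a large time endowment has a globally unique equilibrium whenever labor demand has a smaller slope than labor supply.

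## 1 Introduction

When taxes or externalities separate the private return on capital from the social return, the equilibria of a growth model no longer solve a planning problem. One must then ask directly whether they are supported by prices, whether they are functions of the current state, and whether they are unique. With inelastic labor these questions concern the system

$$u'(c_t)=\beta E_t[r(k_{t+1},z_{t+1})u'(c_{t+1})],\qquad c_t+k_{t+1}=f(k_t,z_t), \tag{1}$$

where the private return $r$ may differ from $\partial f/\partial k$.

Morand and Reffett (2015), building on Bewley (1972), Dechert (1982) and Le Van and Saglam (2004), give conditions for Lagrange multipliers to lie in $L_1$. They obtain prices for optimal stochastic growth and for distorted deterministic growth. Their uniqueness result concerns the prices attached to a given allocation, and in the distorted case that allocation comes from the monotone method of Coleman (1991). The uniqueness theorems of this literature rest on a return that falls with capital, or on related restrictions when labor is elastic. See Coleman (1991, 2000), Datta, Mirman and Reffett (2002) and Morand and Reffett (2003).

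Much less is known without such restrictions. Santos (2002) showed that a continuous Markov equilibrium may not exist. General methods therefore enlarge the state space, as in Duffie et al. (1994) and Feng et al. (2014). Mirman, Morand and Reffett (2008) widen the scope of order methods. The closest work to ours is Datta, Reffett and Woźny (2018), who construct and compare minimal state space equilibria in economies with complementarities. Existence of such equilibria under increasing returns is thus not in itself new. Our subject is the whole equilibrium set and its uniqueness, and to our knowledge the following results are new.

Section 2 characterizes equilibria and their prices. Section 3 shows that two Markov equilibria bound every equilibrium, however it depends on history or sunspots, and that the equilibria form a complete lattice (Theorem 2). In (1) this requires increasing output, nonnegative non-capital income and boundary conditions. The continuous function $r$ is otherwise unrestricted.

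Section 4 adds a condition that in (1) reads $\beta r\le\theta\,\partial f/\partial k$ with $\theta<1$. It holds with $\theta=\beta$ whenever the private return does not exceed the social return. We prove that exactly one Markov equilibrium, up to its values at jumps, maximizes surplus in the market for capital. Any Markov equilibrium that is continuous on $(0,\infty)$ is this one (Theorem 3). Consequently, multiplicity forces a jump in one of the two extremal policies (Theorem 4).

Section 5 shows that no $\theta>1$ suffices, and then turns to the economy of Benhabib and Farmer (1994). They found that local indeterminacy requires labor demand to slope upward more steeply than labor supply. Local analysis can miss equilibria in such models (Christiano and Harrison (1999), Coury and Wen (2009)). Theorem 5 shows that the opposite slope inequality gives global uniqueness, provided the capital elasticity is below one and the time endowment is large. Section 6 collects mathematical tools.

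Several ideas are borrowed. The lattice argument is Perron's method, which Angenent (1990) used for monotone recurrences, and its conclusion parallels Zhou (1994). Surplus maximization recalls Lucas and Prescott (1971). That maximizers avoid convex kinks is familiar from Dechert and Nishimura (1983) and Amir, Mirman and Perkins (1991). Our contraction is modeled on the $L_1$ theory of scalar conservation laws (Lax (1957), Crandall and Tartar (1980)).

## 2 Distorted Stochastic Economies

### 2.1 Definition of competitive equilibrium

Shocks lie in a compact metric space $Z$, possibly a single point, and $Q$ is any Borel transition probability on $Z$. A *basis* is a filtered probability space with an adapted process $(z_t)$ such that $z_0$ is constant and $z_{t+1}$ has law $Q(z_t,\cdot)$ given $\mathcal F_t$. The filtration may carry sunspots. Relations between random variables hold almost surely.

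Let $L_\infty$ be the space of uniformly bounded adapted processes. A *valuation* is a positive continuous linear functional on $L_\infty$. It is a *price system* if it has the form $y\mapsto E\sum_t p_ty_t$, with $p\ge0$ adapted and $E\sum_tp_t<\infty$.

Identical households have utility $U(c,n)=E\sum_t\beta^t[u(c_t)-v(n_t)]$.

**Assumption 1.** *$0<\beta<1$. The function $u$ is continuously differentiable and strictly concave on $(0,\infty)$, with $u'(0+)=\infty$, $u'(\infty)=0$ and $u(0)=u(0+)\ge-\infty$. The function $v:[0,1]\to\mathbb R$ is continuous and convex.*

Aggregate capital $k>0$, aggregate hours $n\in(0,1]$ and the shock determine resources $F(k,n,z)$, a gross after-tax return $r(k,n,z)$ and an after-tax wage $w(k,n,z)$. These functions are positive and continuous. Wages and lump-sum transfers add up to $e=F-rk$, and we require $e\ge0$.

Given aggregate processes $(k_t,n_t)$, write $r_t,w_t,e_t$ for the resulting values. A household chooses bounded adapted processes $c'_t\ge0$, $n'_t\in[0,1]$ and $k'_{t+1}\ge0$, with $k'_0=k_0$, to maximize $U(c',n')$ subject to

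$$\phi_t:=c'_t+k'_{t+1}-r_tk'_t-w_t(n'_t-n_t)-e_t\le0. \tag{2}$$

**Definition 1.** A *competitive equilibrium* is a plan $(c_t,n_t,k_{t+1})$ with positive components and finite utility that solves the household's program for its own aggregates and satisfies $c_t+k_{t+1}=F(k_t,n_t,z_t)$. A *Markov equilibrium* is a Borel map $h:(0,\infty)\times Z\to(0,\infty)$ such that $k_{t+1}=h(k_t,z_t)$ is an equilibrium capital process from every $(k_0,z_0)$. It is *continuous* if every $h(\cdot,z)$ is continuous.

A valuation $\Lambda$ is a *Lagrange multiplier* at an equilibrium if $U(c',n')-\langle\Lambda,\phi\rangle\le U(c,n)$ for all plans with $\phi\in L_\infty$.

### 2.2 Supply of and demand for capital

We use marginal utility $\lambda$ as a coordinate and write $C=(u')^{-1}$.

**Assumption 2.**

*(i) For each $(k,\lambda,z)$ there is exactly one $n=N(k,\lambda,z)\in(0,1]$ that maximizes $n'\mapsto\lambda w(k,n,z)n'-v(n')$ on $[0,1]$. The function $N$ is continuous, and nondecreasing in $\lambda$.*

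*(ii) The function $f(k,\lambda,z)=F(k,N,z)$ is strictly increasing and unbounded in $k$, and nondecreasing in $\lambda$. The function $B(k,\lambda,z)=\lambda r(k,N,z)$ is strictly increasing in $\lambda$.*

*(iii) The function $\bar F(k)=\sup_{n,z}F(k,n,z)$ satisfies $\bar F(0+)=0$, and $\bar F(k)\le k$ for all large $k$.*

No monotonicity of $B$ in $k$ is assumed. Inelastic labor is the case $v=0$, $N=1$.

For $x\ge0$, let $a(k,x,z)$ be the solution $\lambda$ of

$$G(k,\lambda,z):=f(k,\lambda,z)-C(\lambda)=x,$$

with $a=\infty$ if there is none. This is the *supply price* of $x$ units of next period's capital. Since $G$ increases strictly in $\lambda$ from $-\infty$ to a positive limit, $a$ is continuous into $(0,\infty]$ and is finite at $x=0$. Where finite, it is strictly increasing in $x$ and strictly decreasing in $k$. It tends to zero as $k\to\infty$. Monotonicity of $f$ in $\lambda$ gives

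$$a(k,x,z)\le u'(y-x)\quad\text{for }0\le x<y:=f(k,a(k,0,z),z), \tag{3}$$

with equality at $x=0$.

If investment next period follows a policy $h\ge0$, the *demand price* is

$$q_h(x,z)=\beta\int B_h(x,z')\,Q(z,dz'),\qquad B_h(k,z)=B\big(k,a(k,h(k,z),z),z\big).$$

The demand price $q_0$ of the zero policy is positive, finite and continuous in $x>0$.

**Assumption 3.** *One of the following holds.*

*(i) $u(0)$ is finite, and there are $k_*>0$ and $r_*>1$ such that $r(k,N(k,\lambda,z),z)\ge r_*$ whenever $k\le k_*$ and $\lambda\ge a(k,0,z)$.*

*(ii) There are arbitrarily small $\varepsilon>0$ such that $a(\varepsilon,x,z)<q_0(x,z)$ for all $0<x\le\varepsilon$ and all $z$. Moreover, either $e>0$ everywhere or $cu'(c)$ is bounded on $(0,1]$.*

Case (i) contains the conditions at zero used by Morand and Reffett (2015). Case (ii) puts a floor under capital and allows utility to be unbounded below.

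Fix one of the two cases. An interval $X=(\varepsilon,K]$ is *admissible* if $\bar F(K)\le K$, where $\varepsilon=0$ in case (i) and $\varepsilon$ is as stated in case (ii). Admissible intervals exhaust $(0,\infty)$. For $k\in X$ they have three properties.

(a) We have $f(k,\lambda,z)\le K$. Hence $a(k,x,z)=\infty$ for $x\ge K$.

(b) The difference $q_0(x,z)-a(k,x,z)$ is positive for $0<x\le\varepsilon$, and exceeds a positive constant for $x$ just above $\varepsilon$. In case (ii) this follows from monotonicity in $k$ and continuity. In case (i), $q_0(x,z)\ge\beta u'(\bar F(x))\to\infty$ as $x\downarrow0$.

(c) There is $m>0$, depending only on $X$, such that

$$u'(c)\,[c-e(k,N(k,\lambda,z),z)]\le m\quad\text{for }0<c\le K,\ \lambda\ge a(k,0,z). \tag{4}$$

This is clear if $cu'(c)$ is bounded near zero, as it is when $u(0)$ is finite. Otherwise $\varepsilon>0$ and $e>0$. Then $N$ is bounded away from zero on the range in (4), by compactness and monotonicity in $\lambda$. Hence $e\ge e_0>0$ there, and $m=Ku'(e_0)$ works.

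Put $b=\beta m/(1-\beta)$, and let $\hat h(k,z)<K$ be the solution $x$ of $x\,a(k,x,z)=b$. The function $\hat h$ is positive, continuous and increasing in $k$. If $k\in X$, $0\le x\le\hat h(k,z)$ and $\lambda=a(k,x,z)$, then

$$kB(k,\lambda,z)=\lambda x+\lambda\,(C(\lambda)-e)\le b+m=b/\beta. \tag{5}$$

### 2.3 Equilibria and their price systems

**Theorem 1.** *Under Assumptions 1–3, let $X$ be admissible and $k_0\in X$. A positive adapted process $(k_{t+1})$ is an equilibrium capital process if and only if $\lambda_t=a(k_t,k_{t+1},z_t)$ satisfies, for all $t$,*

$$\lambda_t=\beta E_tB(k_{t+1},\lambda_{t+1},z_{t+1}),\qquad \lambda_tk_{t+1}\le b. \tag{6}$$

*In that case $k_t\in X$, $c_t=C(\lambda_t)$ and $n_t=N(k_t,\lambda_t,z_t)$. The process $p_t=\beta^t\lambda_t$ is the unique price system that is a Lagrange multiplier. Under Assumption 3(ii) it is the only multiplier among all valuations.*

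*Proof.* Take an equilibrium and put $\lambda_t=u'(c_t)$. Each perturbation below has size $\tau$ and is made on an arbitrary event $J\in\mathcal F_t$ of the kind indicated.

Let $c_t$ be bounded away from zero and $w_t$ bounded on $J$. Move hours a fraction $\tau$ toward a rational $n'\in[0,1]$, and consume the change in earnings. Convexity of $v$ gives, as $\tau\downarrow0$,

$$\lambda_tw_t(n'-n_t)\le v(n')-v(n_t).$$

Thus $n_t=N(k_t,\lambda_t,z_t)$, and market clearing gives $\lambda_t=a(k_t,k_{t+1},z_t)$.

On the same events, save an extra $\tau k_{t+1}$ and consume the proceeds at $t+1$. Monotone convergence gives

$$\lambda_t\ge\beta E_t[\lambda_{t+1}r_{t+1}]\ge q_0(k_{t+1},z_t).$$

By (a), (b) and induction, $k_t\in X$ for all $t$.

Next, following Kamihigashi (2002), multiply all holdings $k_s$, $s>t$, by $1-\tau$ on any $J$. Consumption rises by $\tau k_{t+1}$ at $t$, and becomes $c'_s=(1-\tau)c_s+\tau e_s$ afterwards. By concavity and (4),

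$$u(c'_s)-u(c_s)\ge-\frac{\tau}{1-\tau}\,u'(c'_s)(c'_s-e_s)\ge-\frac{\tau m}{1-\tau}.$$

Optimality forces $u(c_t+\tau k_{t+1})-u(c_t)\le\tau b/(1-\tau)$, so $\lambda_tk_{t+1}\le b$.

This bound implies $\lambda_t\le b/\hat h(k_t,z_t)$, so consumption is bounded away from zero wherever capital is. On events where $k_t$ and $k_{t+1}$ are bounded away from zero, the saving perturbation is therefore feasible for small $\tau$ of either sign. This gives the equality in (6).

Conversely, assume (6). As above, $k_t\in X$. Define $c_t$ and $n_t$ as in the statement. Under 3(ii), $\lambda_t$ is uniformly bounded, so utility is finite and $p$ is summable. Under 3(i), utility is finite, and $\lambda_t$ is at most a constant $L$ on $\{k_t>k_*\}$. Hence

$$Ep_t\le L\beta^t+E[p_tr_t]/r_*=L\beta^t+Ep_{t-1}/r_*,$$

and again $E\sum_tp_t<\infty$.

For any plan, concavity of $u$ and the definition of $N$ give

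$$\beta^t[u(c'_t)-v(n'_t)-u(c_t)+v(n_t)]\le p_t\phi_t+p_tr_t(k'_t-k_t)-p_t(k'_{t+1}-k_{t+1}).$$

By (6), the expectations of the last two terms telescope. The remainder at date $T$ is $O(Ep_T)$, which tends to zero. Taking $\phi\le0$ proves optimality, and taking $\phi\in L_\infty$ proves that $p$ is a multiplier.

Finally, let $\Lambda$ be any multiplier, and let $y\in L_\infty$ vanish outside a set where $c$ is bounded away from zero. The plans $c+\tau y$, with $\tau$ small and of either sign, give $\langle\Lambda,y\rangle=E\sum_tp_ty_t$. Such $y$ determine a price system, and under 3(ii) they exhaust $L_\infty$. □

Thus a positive Borel policy $h$ is a Markov equilibrium exactly when $h\le\hat h$ on each admissible interval and

$$a(k,h(k,z),z)=q_h(h(k,z),z)\quad\text{for all }(k,z). \tag{7}$$

## 3 The Set of Competitive Equilibria

### 3.1 Existence of extremal equilibria

Fix an admissible $X$. Let $H$ be the set of Borel functions $h$ on $X\times Z$ that are nondecreasing in $k$ and satisfy $0\le h\le\hat h$. Write

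$$D_h(k,x,z)=q_h(x,z)-a(k,x,z).$$

Supply and demand may cross many times. The next lemma shows that demand can only jump upward, so it cannot pass from above supply to below it without meeting it.

**Lemma 1.** *For $h\in H$:*

*(i) $D_h$ is nondecreasing in $h$ and in $k$. It exceeds a positive constant for $x$ near $\varepsilon$, and is negative for $x>\hat h(k,z)$.*

*(ii) $q_h(x-,z)\le q_h(x,z)\le q_h(x+,z)$. If $h$ is right (left) continuous in capital, so is $q_h$.*

*Proof.* We have $q_0\le q_h\le b/x$ by (5). Part (i) follows from this, property (b), and the monotonicity of $a$ and $B$. The one-sided limits of $B_h(\cdot,z')$ at $x$ are obtained by replacing $h(x,z')$ with $h(x\pm,z')$. Dominated convergence gives (ii). □

**Theorem 2.** *Under Assumptions 1–3 there are Markov equilibria $h^-\le h^+$, nondecreasing in $k$ and respectively left and right continuous, such that every competitive equilibrium on every basis satisfies*

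$$h^-(k_t,z_t)\le k_{t+1}\le h^+(k_t,z_t). \tag{8}$$

*For each basis and initial state, the equilibrium capital processes form a complete lattice under the almost sure order. Its least and greatest elements are generated by $h^-$ and $h^+$.*

*Proof.* **Step 1: Two operators.** For right continuous $h\in H$ define

$$A^+h(k,z)=\max\{x\in X:D_h(k,x,z)\ge0\}.$$

By Lemma 1, $D_h$ is upper semicontinuous in $(k,x)$ and right continuous in $x$. So the maximum exists, lies in $(\varepsilon,\hat h(k,z)]$, and is a zero of $D_h$. It is nondecreasing in $k$ and in $h$.

If $k_i\downarrow k$, the limit $x$ of $A^+h(k_i,z)$ satisfies $D_h(k,x,z)\ge0$. Hence $A^+h$ is right continuous. For $s\in(\varepsilon,K)$, we have $A^+h\ge s$ exactly when the supremum of $D_h$ over rational $x\in[s,K]$ is nonnegative. Hence $A^+h$ is Borel and belongs to $H$.

Symmetrically, for left continuous $h\in H$,

$$A^-h(k,z)=\min\{x\in X:D_h(k,x,z)\le0\}$$

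is a zero of $D_h$, is a left continuous element of $H$, and is nondecreasing in $h$.

**Step 2: The extremal policies.** Let $h_0=\hat h$ and $h_{j+1}=A^+h_j$. This sequence decreases to some $h^+\ge A^+0>\varepsilon$. The limit is nondecreasing and upper semicontinuous in $k$, hence right continuous. For $j\ge i$,

$$D_{h_i}(k,h_{j+1}(k,z),z)\ge D_{h_j}(k,h_{j+1}(k,z),z)=0.$$

Let $j\to\infty$, using upper semicontinuity, and then $i\to\infty$, using dominated convergence. We get $D_{h^+}(k,h^+(k,z),z)\ge0$. Thus $h^+\le A^+h^+\le h_{j+1}$ for all $j$. It follows that $h^+=A^+h^+$, so $h^+$ satisfies (7). The symmetric argument, iterating $A^-$ from $0$, yields $h^-$.

Every equilibrium starting in $X$ satisfies $k_{t+1}\le h_0(k_t,z_t)$ for all $t$, by (6). Suppose that this holds with $h_j$ in place of $h_0$. Then (6) gives $a(k_t,k_{t+1},z_t)\le q_{h_j}(k_{t+1},z_t)$, so it holds with $h_{j+1}$. This proves the upper bound in (8), and the lower bound is symmetric.

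In particular, $h^\pm(k,z)$ are the extreme equilibrium investments from $(k,z)$. They do not depend on $X$, and so they define Markov equilibria on $(0,\infty)\times Z$. By monotonicity, the processes $k^\pm$ that they generate bound every equilibrium capital process with the same initial state.

**Step 3: The lattice.** Put $M(k,x,z)=B(k,a(k,\min\{x,\hat h(k,z)\},z),z)$. For adapted processes between $k^-$ and $k^+$ define

$$\Delta_t(k)=\beta E_tM(k_{t+1},k_{t+2},z_{t+1})-a(k_t,k_{t+1},z_t)\in[-\infty,\infty).$$

By (5), $\Delta_t=0$ implies the bound in (6). So the equilibria are exactly the zeros of $\Delta$.

The map $\Delta_t$ is nondecreasing in $k_t$ and $k_{t+2}$. By (5) it is continuous under almost sure convergence. Its value on an event of $\mathcal F_t$ depends only on the process on that event. Hence $\Delta_t(k\vee k')\ge\Delta_t(k)$ on $\{k_{t+1}\ge k'_{t+1}\}$. It follows that *subsolutions* ($\Delta\ge0$) are closed under finite maxima, and therefore under essential suprema (Section 6.1). Likewise, *supersolutions* ($\Delta\le0$) are closed under essential infima.

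Given a nonempty family of equilibria, let $\ell$ be its essential supremum, which is a subsolution. Let $k$ be the least supersolution above $\ell$. It exists because $k^+$ is a supersolution above $\ell$.

Suppose that $\Delta_t(k)<0$ on an event $J\in\mathcal F_t$ of positive probability. Where $k_{t+1}=\ell_{t+1}$ we have $\Delta_t(k)\ge\Delta_t(\ell)\ge0$, so $k_{t+1}>\ell_{t+1}$ on $J$. By continuity there is an integer $i$ such that replacing $k_{t+1}$ with $\max\{k_{t+1}-1/i,\ell_{t+1}\}$ leaves $\Delta_t<0$ on a subevent of $J$ of positive probability. Make the replacement on that subevent only. No $\Delta_s$ with $s\ne t$ increases, so we obtain a smaller supersolution above $\ell$. This is a contradiction.

Thus $k$ is the least equilibrium above the family. Since there is also a least equilibrium, the lattice is complete. □

### 3.2 Sunspots and welfare

The two extremal policies determine all investments that sunspots can sustain. Under a further condition they also give the best and worst equilibria.

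**Corollary 1.** *Under Assumptions 1–3:*

*(i) There is an equilibrium from $(k,z)$, on some basis, with $k_1=x$ if and only if*

$$q_{h^-}(x,z)\le a(k,x,z)\le q_{h^+}(x,z).$$

*(ii) Suppose that labor is inelastic and that $f(k,z)-f(k',z)\ge r(k,z)(k-k')$ whenever $k'\le k$. Then $h^+$ gives the highest utility among all equilibria, and $h^-$ the lowest.*

*Proof.* (i) Necessity follows from (6) and (8). For sufficiency, toss an independent coin at date 1 and follow $h^+$ or $h^-$ thereafter. A suitable probability gives the equality in (6) at date 0. The bound follows from $xq_{h^+}(x,z)\le b$, on an admissible interval containing $k$ and $x$.

(ii) If $k'\le k$ are equilibrium processes, the plan of $k'$ satisfies (2) at the aggregates of $k$. It therefore gives no more utility. □

## 4 Uniqueness

### 4.1 Surplus equilibria

We now select a crossing of supply and demand that maximizes the area between the two curves.

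**Definition 2.** A *surplus equilibrium* is a Markov equilibrium $h$, nondecreasing in $k$, such that

$$\int_{h(k,z)}^{x}D_h(k,s,z)\,ds\le0\quad\text{for all }k>0,\ x>0,\ z\in Z. \tag{9}$$

On an admissible $X$, and for $h\in H$, put

$$\Gamma(k,x,z)=\int_0^xa(k,s,z)\,ds,\qquad S_h(k,x,z)=-\int_x^Kq_h(s,z)\,ds-\Gamma(k,x,z).$$

Let $Th$ be the set of Borel functions $g$ such that $g(k,z)$ maximizes $S_h(k,\cdot,z)$ over $X$ for every $(k,z)\in X\times Z$. By (a) and (b), condition (9) says that $h\in Th$ on every admissible interval.

**Lemma 2.** *For $h\in H$, the set $Th$ is contained in $H$. It has a least element $T^-h$ and a greatest element $T^+h$, both nondecreasing in $h$. Every $g\in Th$ satisfies $D_h(k,g(k,z),z)=0$.*

*Proof.* By Lemma 1(i), the maximizers form a nonempty compact subset of $(\varepsilon,\hat h(k,z)]$. At a maximizer $x$, the one-sided derivatives give

$$q_h(x+,z)\le a(k,x,z)\le q_h(x-,z).$$

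By Lemma 1(ii), all three terms equal $q_h(x,z)$.

Monotonicity follows as in Topkis (1978). Suppose that $x>x'$ were maximizers at $k<k'$ respectively. Adding the two optimality inequalities would give $\int_{x'}^x[a(k,s,z)-a(k',s,z)]\,ds\le0$, which is false. So every selection is nondecreasing in $k$.

If $h\le h'$, then $S_{h'}-S_h$ is nondecreasing in $x$ on $(\varepsilon,\hat h(k,z)]$. Given one maximizer of each function, the larger therefore maximizes $S_{h'}$ and the smaller maximizes $S_h$.

Finally, the greatest maximizer is at least $s$ exactly when $\sup_{x\ge s}S_h=\sup_xS_h$. These suprema can be taken over a fixed countable set, so the greatest maximizer is Borel. The same holds for the least. □

**Proposition 1.** *Under Assumptions 1–3 a surplus equilibrium exists.*

*Proof.* Suppose that $h_j\to h$ and $g_j\to g$ pointwise in $H$, with $g_j\in Th_j$. Then $g\in Th$. Indeed, $g_j(k,z)$ lies in the compact interval $[T^-0(k,z),\hat h(k,z)]$, on which $S_{h_j}\to S_h$ uniformly by dominated convergence.

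It follows that $(T^+)^j\hat h$ decreases to some $h_X\in Th_X$. By induction, $h_X$ dominates every $g\in H$ with $g\in Tg$. By Lemma 2 and Theorem 1, it generates equilibria from all initial stocks in $X$.

Let $X\subset X'$. By Theorem 1, the restriction $g$ of $h_{X'}$ to $X$ takes values in $X$ and belongs to $H$. So $g\in Tg$, and $g\le h_X$. Along an increasing sequence of admissible intervals exhausting $(0,\infty)$, the policies therefore decrease to a limit $h$. By the first paragraph, $h\in Th$ on every admissible interval, and Lemma 2 gives (7). □

### 4.2 An $L_1$ contraction

**Assumption 4.** *For each $z$, the function $f$ is locally Lipschitz in $(k,\lambda)$ and $B$ is locally Lipschitz in $\lambda$. There is $\theta\in(0,1)$ such that, for each $z$ and almost all $(k,\lambda)$,*

$$\beta\,\frac{\partial B}{\partial\lambda}\le\theta\,\frac{\partial f}{\partial k}.$$

This compares the levels of the private and social returns. It places no restriction on the slope of $r$ in $k$.

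For $\varepsilon\le\kappa<K$ with $\kappa>0$, and $h_1,h_2\in H$, put

$$d_\kappa(h_1,h_2)=\sup_z\int_\kappa^K|B_{h_1}(k,z)-B_{h_2}(k,z)|\,dk.$$

By (5), $d_\kappa\le(b/\beta)\log(K/\kappa)$.

**Lemma 3.** *Under Assumptions 1–4, let $h_i\in H$ and $g_i\in Th_i$ for $i=1,2$. In case 3(ii),*

$$d_\varepsilon(g_1,g_2)\le\theta\,d_\varepsilon(h_1,h_2). \tag{10}$$

*In case 3(i), for $0<\kappa<\min\{k_*,K\}$,*

$$d_\kappa(g_1,g_2)\le\theta\,d_\kappa(h_1,h_2)+\frac\theta\beta\,[u(\kappa)-u(0)]. \tag{11}$$

*Proof.* Both $g_i$ lie between $T^-(h_1\wedge h_2)$ and $T^+(h_1\vee h_2)$. Also $d_\kappa(h_1\vee h_2,h_1\wedge h_2)=d_\kappa(h_1,h_2)$. We may therefore assume that $h_2\le h_1$ and $g_2\le g_1$.

Fix $z$ and drop it from the notation. Let $V_i(k)=\max_xS_{h_i}(k,x)$ and $\lambda_i(k)=a(k,g_i(k))$. For $\kappa\in X$, the envelope formula of Section 6.2 and Assumption 4 give

$$\begin{aligned}(V_1-V_2)(K)-(V_1-V_2)(\kappa)&=\int_\kappa^K\!\int_{\lambda_2(k)}^{\lambda_1(k)}\frac{\partial f}{\partial k}(k,\lambda)\,d\lambda\,dk\\&\ge\frac\beta\theta\int_\kappa^K(B_{g_1}-B_{g_2})\,dk.\end{aligned} \tag{12}$$

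We bound the left side from above. Since $S_{h_1}\le S_{h_2}$, we have $(V_1-V_2)(K)\le0$. For any $x\in X$ with $\Gamma(\kappa,x)<\infty$, the inequality $V_1(\kappa)\ge S_{h_1}(\kappa,x)$ gives

$$(V_2-V_1)(\kappa)\le\big[V_2(\kappa)-S_{h_2}(\kappa,x)\big]+\int_x^K(q_{h_1}-q_{h_2})\,ds.$$

By Fubini's theorem, the last integral is at most $\beta\,d_x(h_1,h_2)$.

In case 3(ii), take $x=g_2(\kappa)>\varepsilon$. The bracket vanishes. Letting $\kappa\downarrow\varepsilon$ and taking the supremum over $z$ gives (10).

In case 3(i), take $x=\max\{\kappa,g_2(\kappa)\}$. The bracket either vanishes or equals $\int_{g_2(\kappa)}^\kappa[a(\kappa,s)-q_{h_2}(s)]\,ds$, so it is at most $\Gamma(\kappa,\kappa)$. Since $e\ge0$, the output $y$ in (3) at $k=\kappa$ is at least $r_*\kappa>\kappa$. Therefore

$$\Gamma(\kappa,\kappa)\le\int_0^\kappa u'(\kappa-s)\,ds=u(\kappa)-u(0).$$

This gives (11). □

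### 4.3 Main uniqueness results

**Theorem 3.** *Under Assumptions 1–4, let $h^*$ be a surplus equilibrium.*

*(i) On any admissible $X$, let $g_0\in H$ and $g_{j+1}\in Tg_j$. Then $g_j(k,z)\to h^*(k,z)$ whenever $k<K$ is a continuity point of $h^*(\cdot,z)$. In case 3(ii),*

$$d_\varepsilon(g_j,h^*)\le\theta^j(b/\beta)\log(K/\varepsilon).$$

*(ii) Every surplus equilibrium agrees with $h^*$ at all continuity points of $h^*(\cdot,z)$, for every $z$.*

*(iii) Every continuous Markov equilibrium equals $h^*$. In particular, there is at most one.*

*Proof.* (i) We have $h^*\in Th^*$, so (10) gives the estimate in case 3(ii). In case 3(i), iterate (11) at a small $\kappa'<\kappa$ to get

$$\limsup_jd_\kappa(g_j,h^*)\le\limsup_jd_{\kappa'}(g_j,h^*)\le\frac{\theta\,[u(\kappa')-u(0)]}{\beta(1-\theta)}.$$

The right side tends to zero with $\kappa'$.

In both cases, for each $z$, we have $B_{g_j}(\cdot,z)\to B_{h^*}(\cdot,z)$ locally in $L_1$. Every subsequence therefore has a further subsequence converging almost everywhere. The map $x\mapsto B(k,a(k,x,z),z)$ is continuous and strictly increasing on $[0,\hat h(k,z)]$, so $g_j\to h^*$ almost everywhere along that subsequence. These functions are monotone in $k$, so convergence holds at every interior continuity point of the limit.

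(ii) Apply (i) to a constant sequence, on every admissible interval.

(iii) Let $h$ be a continuous Markov equilibrium, and fix $z$. If $h(k)=h(k')=x$, then (7) gives $a(k,x)=a(k',x)<\infty$, so $k=k'$. Thus $h$ is strictly monotone. Since $0<h\le\bar F$, it is increasing, with $h(0+)=0$.

Suppose that $h$ had a finite supremum $\bar x$. As $k\to\infty$, the left side of (7) would be at most $a(k,\bar x)\to0$. The right side would be at least $q_0(h(k))\to q_0(\bar x)>0$. This is impossible, so $h$ is an increasing bijection of $(0,\infty)$.

Equation (7) now gives $q_h(s)=a(h^{-1}(s),s)$ for every $s>0$. Since $a$ decreases in its first argument, $D_h(k,s)$ is positive for $s<h(k)$ and negative for $s>h(k)$. Hence $h$ is a surplus equilibrium. Applying (ii) with $h$ in the role of $h^*$ shows that every surplus equilibrium equals $h$. □

*Remark.* Part (iii) uses continuity on the whole half-line. It makes no claim about policies defined only on a bounded interval.

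**Theorem 4.** *Under Assumptions 1–4 the following are equivalent.*

*(i) There is exactly one competitive equilibrium from every initial state and on every basis.*

*(ii) There is exactly one Markov equilibrium.*

*(iii) Every Markov equilibrium is continuous.*

*(iv) Both $h^-$ and $h^+$ are continuous.*

*Proof.* Clearly (i) implies (ii). Under (ii), the only Markov equilibrium is $h^-=h^+$, which is left and right continuous. This gives (iii), and (iii) implies (iv). Under (iv), Theorem 3(iii) gives $h^-=h^+$, and then (8) gives (i). □

## 5 Examples and Applications

### 5.1 Two deterministic examples

In both examples labor is inelastic and $u=\log$. We may take $m=1$, so that $\hat h=\beta f$. The first example is in the spirit of Santos (2002), and shows that Assumptions 1–4 allow multiplicity.

**Example 1.** Let $f(k)=k^\alpha$ with $0<\alpha<1$, and $r(k)=\sigma(k)k^{\alpha-1}$. Here $\sigma\le\alpha$ is continuous and bounded away from zero. Capital income is thus taxed at the rate $1-\sigma(k)/\alpha$, and the revenue is rebated. Since $q_0(x)=\beta\sigma(x)/x$, Assumption 3(ii) holds. Assumption 4 holds with $\theta=\beta$.

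Any Markov equilibrium satisfies

$$\beta\sigma(x)\le xq_h(x)\le\frac{\beta\sigma(x)}{1-\beta}.$$

If it were continuous, the proof of Theorem 3(iii) would make $x+1/q_h(x)=f(h^{-1}(x))$ increasing. Given $x_1<x_2$, this is impossible when $\sigma(x_2)=\alpha$ and $\sigma(x_1)$ is small enough. Such an economy has no continuous Markov equilibrium. By Theorem 4 it has several Markov equilibria, and by Theorem 3 its surplus equilibrium is unique up to its values at jumps.

**Example 2.** *Theorem 3(iii) fails if Assumption 4 is relaxed to any $\theta>1$.* Choose $\varphi\in[1/\theta,1)$ and $\beta$ with $\beta\varphi>1/2$. Let

$$f(k)=\begin{cases}2\varphi\sqrt k,&k\le1,\\ \varphi(k+1),&k\ge1,\end{cases}\qquad r(k)=\min\Big\{\frac{f'(k)}{\beta\varphi},\frac{f(k)}k\Big\}.$$

Then $\beta r\le\theta f'$. Assumptions 1, 2 and 3(ii) hold, since $q_0(x)=1/(2\varphi x)$ near zero. The return $r$ is nonincreasing, and $\beta r=1$ on $I=[1,\bar k]$, where $\bar k=\beta\varphi/(1-\beta\varphi)=\beta f(\bar k)>1$.

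Choose any $c^*$ in the nondegenerate interval $[f(\bar k)-\bar k,\ f(1)-1]$. Then $f-c^*$ maps $I$ into $I$. Let $H^*$ consist of the functions $0\le h\le\beta f$ on $(0,\infty)$ such that $h$ and $f-h$ are nondecreasing and $f-h=c^*$ on $I$. This is a complete lattice of continuous functions, and it contains $\max\{0,\min\{f-c^*,\beta f\}\}$.

For $h\in H^*$, the demand price $q_h=\beta r/(f-h)$ is continuous, nonincreasing and unbounded at zero. So the equation $1/(f(k)-x)=q_h(x)$ has a unique root $x=Ah(k)$. Both $Ah$ and $f-Ah=1/q_h(Ah)$ are nondecreasing. The bound $xq_h(x)\le\beta/(1-\beta)$ gives $Ah\le\beta f$. On $I$ the root is $f-c^*$.

Thus $A$ is an increasing map of $H^*$ into itself. By Tarski's theorem it has a fixed point, which is a continuous Markov equilibrium by (7). Varying $c^*$ gives a continuum of them.

### 5.2 Global uniqueness in the Benhabib–Farmer economy

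Let $u=\log$ and $v(n)=\omega n^{1+\chi}/(1+\chi)$, with $\chi\ge0$. Aggregate output is $Y=\zeta(z)k^\alpha n^\gamma$, where $\zeta$ is positive and continuous and $\gamma>0$. Firms take the externality as given and pay a share $\sigma$ of output to capital. With depreciation $\delta\in(0,1]$,

$$F=Y+(1-\delta)k,\qquad r=1-\delta+\sigma Y/k,\qquad w=(1-\sigma)Y/n.$$

In logarithms, labor demand has slope $\gamma-1$, and labor supply at constant marginal utility has slope $\chi$.

**Theorem 5.** *Suppose that $0<\sigma\le\alpha<1$, $\gamma-1<\chi$ and $\omega>(1-\sigma)/(1-\beta)$. For every transition probability $Q$ on $Z$, every basis and every initial state, there is exactly one competitive equilibrium. It is generated by a continuous Markov policy, so it does not depend on sunspots.*

The condition on $\omega$ says that the time endowment, normalized to one, is large enough never to bind.

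*Proof.* **Step 1: The assumptions hold.** Put $\psi=\gamma/(1+\chi)<1$. Hours $N$ are the smaller of $1$ and the unique positive root of $\omega n^{1+\chi}=(1-\sigma)\lambda\zeta k^\alpha n^\gamma$. Where $N<1$,

$$Y/k=\xi(z)\,(k^{\alpha+\psi-1}\lambda^\psi)^{1/(1-\psi)} \tag{13}$$

for a positive function $\xi$. Assumptions 1 and 2 are immediate. Moreover,

$$\frac{\partial B}{\partial\lambda}=1-\delta+\nu\sigma\frac Yk,\qquad\frac{\partial f}{\partial k}=1-\delta+\nu\alpha\frac Yk$$

almost everywhere, with $\nu=1/(1-\psi)$ where $N<1$ and $\nu=1$ elsewhere. So Assumption 4 holds with $\theta=\beta$.

To check 3(ii), let $k\le1$ and $\lambda=a(k,0,z)=1/f$. If $N<1$, then

$$\omega N^{1+\chi}\ge(1-\sigma)\frac{Y}{Y+k}\ge(1-\sigma)\frac{\min\zeta}{1+\min\zeta}\,N^\gamma.$$

Since $\gamma<1+\chi$, hours are bounded away from zero. By (3), $a(\varepsilon,x,z)=O(\varepsilon^{-\alpha})$ as $\varepsilon\downarrow0$, uniformly over $x\le\varepsilon$ and $z$. On the other hand, $rk\ge\sigma F$ gives $q_0(x,z)\ge\beta\sigma/x\ge\beta\sigma/\varepsilon$. Thus 3(ii) holds, and we may take $m=1$.

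If $0\le x\le\hat h(k,z)$ and $\lambda=a(k,x,z)$, then $\lambda Y\le1+\lambda x\le1/(1-\beta)$. The corner $N=1$ would require $\omega\le(1-\sigma)\lambda Y$, which is excluded. So (13) holds along every policy in $H$.

**Step 2: An invariant property.** Put

$$\eta=\max\{0,(\alpha+\psi-1)/\psi\}\in[0,1).$$

Call $h\in H$ *regular* if $\mu_h(k)=k^\eta a(k,h(k,z),z)$ is nonincreasing in $k$ for every $z$. Along a regular policy, (13) shows that $Y/k$ is nonincreasing. Hence $k^\eta B_h=\mu_h\,(1-\delta+\sigma Y/k)$ is nonincreasing, and so is $x^\eta q_h(x,z)$.

Now fix $z$. Suppose that a positive $g\in H$ solves $a(k,g(k))=q(g(k))$, where $x^\eta q(x)$ is nonincreasing. We claim that $\mu_g$ is nonincreasing. Since $g$ is nondecreasing, the product

$$\mu_g(k)\,(g(k)/k)^\eta=g(k)^\eta q(g(k))$$

is nonincreasing. This proves the claim if $\eta=0$. If $\eta>0$, market clearing and (13) give

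$$\frac{g(k)}k=1-\delta+\xi\,\mu_g(k)^{\psi/(1-\psi)}-\frac{k^{\eta-1}}{\mu_g(k)}. \tag{14}$$

The right side is strictly increasing in $k$ and in $\mu_g$. If $\mu_g$ rose between two capital stocks, then $g/k$ would rise, and so would the product above. This proves the claim.

**Step 3: Conclusion.** The policy $\hat h$ is regular, by the claim with $q(x)=b/x$. The zero policy is also regular. For $\eta=0$ this is the monotonicity of $a$, and for $\eta>0$ it follows from (14) with $g=0$.

By Step 2, all iterates of $A^+$ from $\hat h$ and of $A^-$ from $0$ are regular. So are their limits $h^+$ and $h^-$. A regular policy is continuous, because an upward jump of $h$ would produce an upward jump of $\mu_h$. This holds on every admissible interval, and Theorem 4 completes the proof. □

*Remark.* With indivisible labor ($\chi=0$), Theorem 5 covers all $\sigma\le\alpha<1$ and $\gamma<1$. It therefore allows returns to scale $\alpha+\gamma$ arbitrarily close to two. By (13), whenever $\alpha+\gamma>1$ the private return in that economy rises with capital at constant marginal utility.

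## 6 APPENDIX: Mathematical tools and results

### 6.1 Order

An increasing map of a nonempty complete lattice into itself has a fixed point (Tarski (1955)).

A nonempty family of random variables that is closed under finite maxima contains an increasing sequence converging almost surely to its essential supremum (Neveu (1975), Proposition VI-1-1). The same holds for a family of discrete time processes: choose a sequence for each date, and take finite maxima over the countably many processes chosen. The statement for infima is symmetric.

### 6.2 An envelope formula

The following formula is of the type studied by Milgrom and Segal (2002). We give a direct proof. The shock is fixed and omitted.

**Lemma 4.** *Under Assumptions 1–3, let $f$ be locally Lipschitz, $h\in H$, $g\in Th$ and $V(k)=\max_xS_h(k,x)$. For $\kappa\in X$,*

$$V(K)-V(\kappa)=\int_\kappa^KR(k,g(k))\,dk,\qquad R(k,x)=\int_{a(k,0)}^{a(k,x)}\frac{\partial f}{\partial k}(k,\lambda)\,d\lambda.$$

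*Proof.* We have $a(k,s)>\lambda$ exactly when $s>G(k,\lambda)$. Write $|\cdot|$ for Lebesgue measure. For $k<k'$ and $\Gamma(k,x)<\infty$, Fubini's theorem and a change of variables give

$$\begin{aligned}\Gamma(k,x)-\Gamma(k',x)&=\int_0^\infty\big|(0,x)\cap(G(k,\lambda),G(k',\lambda)]\big|\,d\lambda\\&=\int_0^\infty\!\int_k^{k'}\frac{\partial f}{\partial k}(s,\lambda)\,\mathbf 1_{\{0<G(s,\lambda)<x\}}\,ds\,d\lambda\\&=\int_k^{k'}R(s,x)\,ds.\end{aligned}$$

The continuous function $(s,k')\mapsto a(s,\hat h(k'))$ is finite on the diagonal of $[\kappa,K]^2$, so it is bounded near that diagonal. Also $a(s,0)$ is bounded away from zero on $[\kappa,K]$. Hence, for $s$ close to $k'$ and $x\le\hat h(k')$, the function $R(s,x)$ is uniformly bounded and is continuous in $x$, outside a null set of $s$.

For nearby $k<k'$, optimality of $g(k)$ and $g(k')$ gives

$$\int_k^{k'}R(s,g(k))\,ds\le V(k')-V(k)\le\int_k^{k'}R(s,g(k'))\,ds.$$

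Sum over a partition of $[\kappa,K]$ and let its mesh tend to zero. The monotone function $g$ has at most countably many discontinuities. By dominated convergence, both bounds tend to $\int_\kappa^KR(s,g(s))\,ds$. □
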